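# FedITEM: An Exactly Optimal Method for Federated Learning with Prescribed Participation, Delays and Local Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), clients take part in different rounds, answer with different delays, and perform different amounts of local work. We determine exactly how accurate a method can be under such a schedule, for smooth losses with a strongly convex average. The minimax distance to the solution, over all randomized first-order methods in high dimension, is the inverse square root of the value of an explicit semidefinite program. This equality holds for every finite horizon and for arbitrary client constants. It covers all synchronous schedules, all asynchronous schedules with one gradient per job, and all schedules in which every type of client occurs at least twice. The program supplies the coefficients of an optimal primal-dual method, FedITEM, and duality supplies the worst-case losses. As an application, we solve round-robin participation in closed form. For many clients and a large condition number, visiting the clients one at a time is $2\sqrt3$ times faster per gradient than the best full-gradient method, and no fixed order of visits does better. Fully asynchronous round robin keeps a fraction $3/\sqrt{10}$ of the full-gradient speed.

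## 1. Introduction

Federated learning (McMahan et al., 2017) trains one model on data held by many clients. The clients differ in their losses, their availability and their speed. This paper computes what these differences cost.

### 1.1. Background

FedADMM methods give each client a multiplier and a penalty parameter, and allow inexact local solves (Zhou and Li, 2023). Song, Wang and Zuazua (2025) identify two choices that govern their performance: the local workload and the penalty. Their algorithm, FedADMM-InSa, lets each client make both choices, with the aim of saving computation and limiting the effect of stragglers. They prove convergence for fixed penalties and full participation, and study the other cases experimentally.

Convergence rates are known for several related methods (Pathak and Wainwright, 2020; Mishchenko et al., 2022; Sadiev et al., 2022; Dai and Yan, 2026). Lower bounds are known for synchronous rounds (Arjevani and Shamir, 2015), incremental access (Woodworth and Srebro, 2016), and stochastic optimization on dependency graphs (Woodworth et al., 2018). Maranjyan and Richtárik (2025) obtain an order-optimal asynchronous method for nonconvex stochastic problems.

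### 1.2. Current Challenges

These optimality results leave at least a constant factor undetermined, and many design choices are decided inside that factor. For example, let there be $m$ clients with condition number $\kappa$. Deterministic methods need $\Theta(m\sqrt\kappa\log(1/\varepsilon))$ gradients whether the clients are queried together or in turn (Woodworth and Srebro, 2016). A cyclic method can outperform gradient descent (Mokhtari et al., 2018), but these bounds do not say whether one can outperform every full-gradient method.

Exact answers exist for a single function. They were obtained by Drori (2017) for convex functions and by Drori and Taylor (2022) for strongly convex ones. In the latter case, the information-theoretic exact method (ITEM) of Taylor and Drori (2023) is optimal. Performance estimation (Drori and Teboulle, 2014) also applies to distributed methods (Colla and Hendrickx, 2023), but there it analyzes one given method at a time.

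### 1.3. Research Motivations

The choices studied by Song et al. (2025) lead to a basic question. *Given who computes, when, and for how many steps, what is the smallest error that can be guaranteed, and which method guarantees it?*

The single-function theory does not answer this. Clients working at the same time have different information, so their queries do not form one sequence. Also, their gradients at the solution are unknown vectors that cancel only in the sum.

### 1.4. Main Contributions

1. We express the exact minimax error of a schedule through a semidefinite program (Theorem 3.2). To our knowledge, this is the first exact oracle complexity result that allows general participation patterns, delays and local budgets.
2. We give a method that attains this error. Each client keeps three vectors between steps, and each message contains two.
3. We find the exact rate of round-robin participation for every job length (Theorem 4.1). With many clients, round robin is optimal among all fixed sequential orders (Theorem 4.2). We also bound the useful amount of local work, uniformly over schedules and horizons (Theorem 4.3).

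We use several earlier ideas. Reading a method off a semidefinite certificate follows Drori and Taylor (2020). Maintaining a quadratic bound on the solution is related to geometric descent (Bubeck et al., 2015). Our hard losses extend the smoothed maxima of Drori and Taylor (2022), and the treatment of randomized methods follows Woodworth and Srebro (2016, 2017). The new elements are the division of the certificate among concurrent jobs and the proof that this division loses nothing.

### 1.5. Organization

Section 2 defines the model. Section 3 presents the program, the method and the main theorem. Section 4 treats specific schedules, and Section 5 concludes. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Federated Learning

For $m\ge2$ clients with weights $\alpha_i>0$, we consider

$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^m\alpha_if_i(z).\tag{2.1}$$

**Assumption 2.1.** Each $f_i$ is differentiable and satisfies

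$$c_i\|x-y\|^2\le\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\le s_i\|x-y\|^2\qquad\forall x,y\in\mathbb R^n,$$

where $c_i<s_i$ and $c:=\sum_i\alpha_ic_i>0$.

Individual constants $c_i$ may be zero or negative. No similarity between the losses is assumed. We denote the solution of (2.1) by $z^*$.

### 2.2. Schedules and the Minimax Error

A *schedule* $\mathcal S$ has rounds $1,\dots,T$. For each client, it partitions the rounds into intervals called *jobs*, and it gives each job $J$ an integer budget $K_J\ge0$. We write $J(i,t)$ for the job of client $i$ that contains round $t$.

A job that starts in round $t$ may use the full records of all jobs that ended before round $t$. It makes $K_J$ successive queries to $(f_i,\nabla f_i)$, and its record reaches the server at the end of its last round. Thus a job with $K_J=0$ describes an idle client, and a long job describes a straggler. After round $T$, the server outputs $\hat z$.

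A *method* is any measurable rule for choosing the queries and the output. It may use shared randomness, unlimited messages and unlimited arithmetic. It knows the schedule and the constants. The *minimax error* is

$$\mathcal E(\mathcal S)=\sup_{n}\ \inf_{\text{methods}}\ \sup_{f_1,\dots,f_m}\big(\mathbb E\|\hat z-z^*\|^2\big)^{1/2},$$

where the losses satisfy Assumption 2.1 and $\|z^*\|\le1$.

We call each query a *real step*. For bookkeeping, each idle job contains one *void step*. The steps of client $i$ are numbered $k=1,\dots,k_i$ in order of time. We write $k\in J$ for the steps of a job and $t\in J$ for its rounds.

### 2.3. Normalized Losses

Define

$$h_i=\frac{f_i-\frac{c_i}2\|\cdot\|^2}{s_i-c_i},\qquad \ell_i=\alpha_i(s_i-c_i),\qquad g_i^*=\nabla h_i(z^*).$$

Assumption 2.1 says that $h_i$ is convex with a 1-Lipschitz gradient. Equivalently, $h_i$ is the Moreau envelope $h_i(y)=\min_u\{\phi_i(u)+\frac12\|y-u\|^2\}$ of a proper closed convex function $\phi_i$ (Bauschke and Combettes, 2017, Theorem 18.15). In this representation,

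$$g=\nabla h_i(y)\iff g\in\partial\phi_i(y-g).\tag{2.2}$$

We also set

$$Z=\Big\{(x,g_1,\dots,g_m)\in\mathbb R^{m+1}: cx+\sum_i\ell_ig_i=0\Big\},\qquad Q(x,g)=g(x-g).$$

Let $Z^n$ be the set of tuples of vectors in $\mathbb R^n$ that satisfy the same equation. The optimality condition of (2.1) is $\xi^*:=(z^*,g_1^*,\dots,g_m^*)\in Z^n$.

We apply quadratic forms to vectors by replacing products with inner products. Inequalities between forms, written $\succeq$, remain valid because they can be summed over coordinates.

## 3. An Exactly Optimal Federated Method

### 3.1. The Design Program

Each step has two scalar variables $a_{ik}$ and $b_{ik}$, both fixed to zero at void steps. We call $S_{ik}=\sum_{j\le k}a_{ij}$ the *weight* of client $i$ after step $k$, with $S_{i0}=0$. Each job has a variable quadratic form $N_J$ on $\mathbb R^2$. Let $\gamma(\mathcal S)$ be the supremum of $\gamma$ subject to

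$$a_{ik}\ge0,\qquad 0\le b_{ik}\le S_{i,k-1},\tag{3.1a}$$

$$\Delta_{ik}:=N_J(x,g)-S_{i,k-1}Q(x,g)+a_{ik}\,e(e+x)+b_{ik}\,e(e+g)\ge0\quad\text{on }\mathbb R^3,\tag{3.1b}$$

$$M_t:=x^2-\sum_i\ell_iN_{J(i,t)}(x,g_i)\ge0\quad\text{on }Z,\tag{3.1c}$$

$$x^2-\sum_i\ell_iS_{ik_i}Q(x,g_i)\ge\gamma x^2\quad\text{on }Z.\tag{3.1d}$$

Here (3.1b) is imposed for every job $J$ of client $i$ and every $k\in J$, and (3.1c) for every round. This is a semidefinite program with one $3\times3$ block per step and $T+1$ blocks of size $m$. It does not depend on $n$.

Under (3.1a), minimizing over $e$ shows that (3.1b) is equivalent to

$$N_J\succeq\Psi_{ik}:=S_{i,k-1}Q+\frac{(a_{ik}x+b_{ik}g)^2}{4(a_{ik}+b_{ik})},\tag{3.2}$$

with $0/0=0$. The choices $e=0$ and $e=-g$ give

$$\Psi_{ik}\succeq S_{i,k-1}Q,\qquad \Psi_{ik}\succeq S_{ik}Q.\tag{3.3}$$

### 3.2. Client's Local Update

Fix a feasible point of (3.1). Client $i$ stores an estimate $(\hat x_i,\hat g_i)$ of $(z^*,g_i^*)$ and a memory vector $\bar u_i$. At step $k$, write $a=a_{ik}$ and $b=b_{ik}$. The step is skipped if $a+b=0$. Otherwise, let $(\theta_1,\theta_2)$ minimize the nonnegative quadratic $(x,g)\mapsto\Delta_{ik}(x,g,1-g)$ on $\mathbb R^2$, and compute

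$$\begin{aligned}
y&=\frac{a\hat x_i+b(\bar u_i+\hat g_i)}{a+b},\qquad r=\nabla h_i(y)-\hat g_i,\\
\bar u_i&\leftarrow\frac{(a+b)\big(y-\nabla h_i(y)\big)+(S_{i,k-1}-b)\bar u_i}{S_{ik}},\\
(\hat x_i,\hat g_i)&\leftarrow(\hat x_i+\theta_1r,\ \hat g_i+\theta_2r).
\end{aligned}\tag{3.4}$$

### 3.3. Server's Aggregation

The server stores an estimate $\hat\xi\in Z^n$. Let $R_t$ be the set of clients whose jobs end in round $t$, and let $S_i$ denote current weights. At the end of the round, the server replaces $\hat\xi$ by a minimizer of

$$M_t(\xi-\hat\xi)+\sum_{i\in R_t}\ell_i\,(N_{J(i,t)}-S_iQ)(x-\hat x_i,\ g_i-\hat g_i)\tag{3.5}$$

over $\xi=(x,g_1,\dots,g_m)\in Z^n$. Every term is nonnegative, so a minimizer exists.

> **Algorithm 1 (FedITEM).**
> 1. **Input:** a feasible point of (3.1). Initialize all vectors to zero.
> 2. **Client side:** during a job, perform (3.4) for each of its steps, then send $(\hat x_i,\hat g_i)$.
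> 3. **Server side:** at the end of round $t$, minimize (3.5). For each $i\in R_t$, reset $(\hat x_i,\hat g_i)$ to the components $(x,g_i)$ of the new $\hat\xi$.
> 4. **Output:** the first component $\hat z$ of the final $\hat\xi$.

Idle jobs need no communication, because the server can carry them out itself.

The aggregation extends that of FedADMM. With the multipliers $\lambda_i=c_ix+(s_i-c_i)g_i$, the equation defining $Z$ becomes $\sum_i\alpha_i\lambda_i=0$. Suppose that all clients return, $M_t=0$, and the client forms in (3.5) are positive multiples of $(\beta_ix-\lambda_i)^2$ with $\beta_i>0$. Then the minimizer has $x=\sum_i\alpha_i(\beta_i\hat x_i-\hat\lambda_i)/\sum_i\alpha_i\beta_i$. So the client forms play the role of penalties, and $M_t$ acts as the server's memory.

### 3.4. Optimality Analysis

Two distinct clients are *twins* if they have the same $\ell_i$, the same jobs and the same budgets.

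**Assumption 3.1.** Every client that has a job with at least two rounds and at least two queries has a twin.

This holds for all synchronous schedules, in which every job lasts one round, whatever the participation pattern and the budgets. It holds for all asynchronous schedules with $K_J\le1$. It also holds for arbitrary delays and budgets if every type of client occurs at least twice.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

1. *For every schedule and every feasible point of (3.1), Algorithm 1 satisfies $\gamma\|\hat z-z^*\|^2\le\|z^*\|^2$.*
2. *Under Assumption 3.1, the program (3.1) has an optimal solution, and*
$$\mathcal E(\mathcal S)=\gamma(\mathcal S)^{-1/2}.$$

*Hence FedITEM with an optimal solution is minimax optimal among all randomized methods.*

**Remark 3.3.** Let $\gamma'(\mathcal S)$ be the value of (3.1) without the constraints $b_{ik}\ge0$. For every schedule, the proof gives $\gamma'(\mathcal S)^{-1/2}\le\mathcal E(\mathcal S)\le\gamma(\mathcal S)^{-1/2}$. Assumption 3.1 is used only to show that the two values agree.

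## 4. Results for Specific Schedules

### 4.1. Setups

In the two examples below, $\alpha_i=1/m$, $c_i=c$ and $s_i=\kappa c$. Both satisfy Assumption 3.1.

*Example 1: Round robin.* Fix $1\le d\le m$. Client $i$ starts a job of $d$ rounds and one query in each round $\tau\equiv i\pmod m$, provided that the job ends by round $T$. Its other rounds are idle jobs of length one. For $d=1$, this is the cyclic incremental gradient model. For $d=m$, all clients compute continuously and return at staggered times.

*Example 2: Sequential schedules.* Every job lasts one round, and at most one client works in each round. The order and the budgets are arbitrary.

For $q\in(0,1)$, write $W_j(q)=\sum_{l=0}^{j-1}q^{\,j-1-2l}$ and $\rho=q^m$. A factor $q$ per round corresponds to a factor $\rho$ per pass of $m$ rounds.

### 4.2. Results Analysis

**Theorem 4.1.** *In Example 1, let $q$ be the unique solution in $(0,1)$ of*

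$$\Phi(q):=\frac{2W_d(q)+d\rho}{\rho(4-\rho^2)}+\frac{W_{m-d}(q)+m-d}{2}=\frac{m\kappa}{\kappa-1}.\tag{4.1}$$

*The minimax error $\mathcal E_T$ after $T$ rounds satisfies $\mathcal E_T\ge q^T$ and $\lim_{T\to\infty}\mathcal E_T^{1/T}=q$. Moreover,*

$$\lim_{\kappa\to\infty}\sqrt\kappa\,\log\frac1\rho=\left(\frac dm+\frac{d^3-d}{9m^3}+\frac{(m-d)^3-(m-d)}{12m^3}\right)^{-1/2}.\tag{4.2}$$

The optimal factor per pass of a full-gradient method is $1-1/\sqrt\kappa$ (Van Scoy et al., 2018; Drori and Taylor, 2022). Every row of the following table uses one gradient per client per pass.

| Access to the clients | Limit of $\sqrt\kappa\log(1/\rho)$ |
|---|---|
| Full gradients | $1$ |
| Round robin, $d=1$, $m=2$ | $\sqrt2\approx1.41$ |
| Round robin, $d=1$, $m=5$ | $5/\sqrt6\approx2.04$ |
| Round robin, $d=1$, $m\to\infty$ | $2\sqrt3\approx3.46$ |
| Round robin, $d=m\to\infty$ | $3/\sqrt{10}\approx0.95$ |

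**Theorem 4.2.** *Let $\vartheta=(\kappa+1)/(\kappa-1)$, and let $q_*\in(0,1)$ solve $W_m(q_*)=m\vartheta$. Any sequence of schedules $\mathcal S_T$ from Example 2, with $T$ rounds, satisfies*

$$\liminf_{T\to\infty}\mathcal E(\mathcal S_T)^{1/T}\ge q_*.$$

*As $m\to\infty$, both $q_*^m$ and the factor $\rho$ of round robin with $d=1$ converge to $e^{-r}$, where $r>0$ solves*

$$\frac{\sinh r}{r}=\frac{\kappa+1}{\kappa-1}.$$

Thus, in the limit of many clients, neither another fixed order nor more local work improves on one gradient per visit in cyclic order. Local work is also of limited use at every finite horizon, under general participation and delays.

**Theorem 4.3.** *Let $\mathcal S$ satisfy Assumption 3.1, with arbitrary client constants. For all clients that have a twin, replace every budget $K_J$ by $\min\{K_J,3\}$. The minimax error does not change.*

## 5. Conclusions

Under Assumption 3.1, one semidefinite program determines the minimax error of a federated schedule and a method that attains it. Choices of participation, delay and local workload can therefore be compared exactly.

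The result concerns worst-case losses in high dimension, with exact gradients and known constants. The schedule is fixed in advance, and the hard losses depend on it. Randomly drawn schedules can be faster in expectation (Woodworth and Srebro, 2016), and our lower bound does not apply to them. We do not know whether Assumption 3.1 can be removed.

## A. Appendix

### A.1. Convergence Proof

**Lemma A.1.** *For every feasible point of (3.1), Algorithm 1 satisfies $\gamma\|\hat z-z^*\|^2\le\|z^*\|^2$.*

*Proof.* Put $u_i^*=z^*-g_i^*$ and $D_i(u)=\phi_i(u)-\phi_i(u_i^*)-\langle g_i^*,u-u_i^*\rangle$. By (2.2), $D_i$ is convex and nonnegative, and it vanishes at $u_i^*$. During round $t$, with current weights $S_i$, define

$$V=M_t(\xi^*-\hat\xi)+\sum_i\ell_i\Big[(N_{J(i,t)}-S_iQ)(z^*-\hat x_i,\ g_i^*-\hat g_i)+S_iD_i(\bar u_i)\Big].$$

Terms $D_i$ with zero coefficient are read as zero. Initially $V=\|z^*\|^2$. We show that $V$ never increases.

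Consider a local step, and drop the index $i$. Let

$$u=y-\nabla h(y),\qquad X=z^*-\hat x,\qquad G=g^*-\hat g,\qquad e=\nabla h(y)-g^*=r-G.$$

By (2.2), $e\in\partial D(u)$. Hence $D(u)\le\langle e,u-u^*\rangle$ and $D(u)\le D(\bar u)+\langle e,u-\bar u\rangle$. By convexity, the updated memory $\bar u^+$ satisfies

$$\begin{aligned}
S_kD(\bar u^+)&\le(a+b)D(u)+(S_{k-1}-b)D(\bar u)\\
&\le S_{k-1}D(\bar u)+\langle e,(a+b)u-au^*-b\bar u\rangle.
\end{aligned}$$

The definition of $y$ gives $(a+b)u-au^*-b\bar u=-a(e+X)-b(e+G)$. Therefore

$$S_kD(\bar u^+)+\Delta_k(X,G,r-G)\le S_{k-1}D(\bar u)+(N_J-S_{k-1}Q)(X,G).$$

The form $\Delta_k(X,G,r-G)$ is nonnegative, and at $r=0$ it equals $N_J-S_kQ$. Completing the square gives

$$\Delta_k(X,G,r-G)\ge(N_J-S_kQ)(X-\theta_1r,\ G-\theta_2r).$$

So a local step does not increase $V$.

Next consider an aggregation. The function (3.5) is nonnegative, and its quadratic part is

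$$\widetilde M_t=x^2-\sum_{i\notin R_t}\ell_iN_{J(i,t)}(x,g_i)-\sum_{i\in R_t}\ell_iS_iQ(x,g_i).$$

Its value at $\xi^*$ is therefore at least $\widetilde M_t(\xi^*-\hat\xi^+)$, where $\hat\xi^+$ is the minimizer. For $t<T$, we have

$$\widetilde M_t=M_{t+1}+\sum_{i\in R_t}\ell_i(N_{J(i,t+1)}-S_iQ)(x,g_i),$$

so $V$ does not increase. For $t=T$, all jobs end, and (3.1d) gives $\widetilde M_T\ge\gamma x^2$ on $Z$. Dropping the terms $D_i\ge0$ completes the proof. ∎

### A.2. Optimality Conditions

We call (3.1) without the constraints $b_{ik}\ge0$ the *relaxed program*. Its value is $\gamma'$.

A *configuration* consists of two families of vectors:

- for $t=1,\dots,T+1$, vectors $(x^t,g_1^t,\dots,g_m^t)$ with $cx^t+\sum_i\ell_ig_i^t=0$, where $x^{T+1}\ne0$;
- for every step, vectors $(x_{ik},g_{ik},e_{ik})$.

Set $\pi_{ik}=\langle e_{ik},e_{ik}+g_{ik}\rangle$ at real steps and $\pi_{ik}=0$ at void steps. For every job $J$ and every real step $k$ of client $i$, we require

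$$\sum_{j\in J}\operatorname{Gram}(x_{ij},g_{ij})=\sum_{t\in J}\operatorname{Gram}(x^t,g_i^t),\tag{A.1a}$$

$$\pi_{ik}\ge0,\tag{A.1b}$$

$$\langle e_{ik},e_{ik}+x_{ik}\rangle+\sum_{j>k}\pi_{ij}\le\sum_{j>k}Q(x_{ij},g_{ij})+Q(x^{T+1},g_i^{T+1}).\tag{A.1c}$$

In (A.1a), the left sum runs over steps and the right sum over rounds. The *ratio* of the configuration is $\sum_{t=1}^{T+1}\|x^t\|^2/\|x^{T+1}\|^2$.

**Lemma A.2.** *The value $\gamma'$ is finite and attained. It equals the infimum of the ratios of all configurations.*

*Proof.* Write the multipliers of (3.1c) and (3.1d) as Gram matrices of the first family. Write the multiplier of (3.1b) as $\ell_i\operatorname{Gram}(x_{ik},g_{ik},e_{ik})$. At real steps, let $\ell_i\pi_{ik}\ge0$ be the multiplier of $b_{ik}\le S_{i,k-1}$. The Lagrangian is affine in the primal variables, and its supremum is finite exactly under the following conditions.

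- The coefficient of $\gamma$ vanishes, so $\|x^{T+1}\|=1$.
- The coefficient of $N_J$ vanishes, which is (A.1a).
- The coefficient of $b_{ik}$ vanishes, so $\pi_{ik}=\langle e_{ik},e_{ik}+g_{ik}\rangle$.
- The coefficient of $a_{ik}\ge0$ is nonpositive, which is (A.1c).

The remaining constant is $\sum_t\|x^t\|^2$. By homogeneity, the dual problem is to minimize the ratio.

The primal problem is feasible, with $\gamma=1$ and all other variables zero. If the dual is also strictly feasible, then conic duality gives equal values and primal attainment (Ben-Tal and Nemirovski, 2001, Theorem 2.4.1).

To construct a strictly feasible point, take linearly independent vectors $g_1,\dots,g_m$ close to a common unit vector, and put $x=-\sum_i\ell_ig_i/c$. Then $\langle x,g_i\rangle<0$, and $x,g_i$ are independent because $m\ge2$. Let $K$ exceed all budgets, and let $\eta>0$ be small. Give level $t$ the Gram matrix of $(x,g_1,\dots,g_m)$ multiplied by $\eta^{Kt}$. Divide the right side of (A.1a) among the steps of the job in the proportions $1:\eta:\eta^2:\cdots$. Finally, let $e_{ik}$ be $-x_{ik}/2$ plus a vector of length $\|x_{ik}\|/4$ orthogonal to $x_{ik}$ and $g_{ik}$.

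All matrix multipliers are then positive definite, and $\pi_{ik}>0$ at real steps. The first term of (A.1c) equals $-\frac3{16}\|x_{ik}\|^2$, and all other terms are $O(\eta)\|x_{ik}\|^2$. Hence (A.1c) is strict for small $\eta$. ∎

For the next lemma, put $v=2g-x$, so that $Q=(x^2-v^2)/4$. Write a form as $N=\nu x^2+\beta xv-\omega v^2$. We call it *tame* if $\omega\ge0$. Let $N^\sharp$ be the form obtained by replacing $\beta$ with $\beta^+=\max\{\beta,0\}$.

**Lemma A.3.** *Under Assumption 3.1, every feasible point of the relaxed program can be turned into a feasible point of (3.1) with the same $\gamma$. In the new point, the forms of all clients with a twin have $\omega\ge0$ and $\beta\ge0$.*

*Proof.* We first record two properties of the map $N\mapsto N^\sharp$.

(i) If $N\succeq N'$, then $N^\sharp\succeq N'^\sharp$. Indeed, the diagonal of the difference is unchanged, and its off-diagonal entry does not grow in absolute value.

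(ii) If tame forms $N_1,\dots,N_m$ satisfy (3.1c), then so do $N_1^\sharp,\dots,N_m^\sharp$. To see this, note that $Z$ is given by $\sum_i\ell_iv_i=-\chi x$, where $\chi=2c+\sum_i\ell_i>0$. For tame forms, (3.1c) is automatic at $x=0$. At $x=1$, it bounds a concave quadratic on a hyperplane. It is therefore equivalent to the existence of a multiplier $\Lambda$ with

$$\sum_i\ell_i\sup_{v\in\mathbb R}\big(\nu_i+(\beta_i-\Lambda)v-\omega_iv^2\big)-\Lambda\chi\le1.$$

Each supremum is nondecreasing in $|\beta_i-\Lambda|$. So the inequality remains true when $\beta_i$ and $\Lambda$ are replaced by $\beta_i^+$ and $\Lambda^+$.

Now take a feasible point of the relaxed program. By convexity, we may average it over all permutations of twins, so that twins have equal forms. In each round, at most one form is not tame. Otherwise (3.1c) would fail at $x=0$, $v_i=1/\ell_i$, $v_j=-1/\ell_j$, with the other coordinates zero. In particular, the forms of twins are tame.

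We associate a form $\Psi'_{ik}$ with each step. If $b_{ik}\ge0$, let $\Psi'_{ik}=\Psi_{ik}$. This form has $\beta\ge0$, and it is tame because $b_{ik}\le S_{i,k-1}$. If $b_{ik}<0$, let

$$\Psi'_{ik}=S_{i,k-1}Q+\tfrac14a_{ik}x^2+\tfrac14b_{ik}xv,$$

which is also tame. In both cases $N_J\succeq\Psi'_{ik}$; in the second case, take $e=-x/2$ in (3.1b). Also in both cases, $(\Psi'_{ik})^\sharp$ is the form $\Psi_{ik}$ with $b_{ik}^+$ in place of $b_{ik}$. It therefore suffices to find job forms that dominate the forms $(\Psi'_{ik})^\sharp$ and satisfy (3.1c).

If $K_J\le1$, the job has one step, and we lower $N_J$ to that step's $\Psi'_{ik}$. This preserves (3.1c). By Assumption 3.1, every job whose form is still not tame lasts one round.

Replace every tame $N_J$ by $N_J^\sharp$. By (i) and (ii), this settles these jobs and all rounds in which every form is tame.

In any other round $t$, exactly one job $J=J(i,t)$ is not tame. For each $k\in J$, (3.1c) held with the tame form $\Psi'_{ik}$ in place of $N_J$. By (ii), the function

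$$N_J^{\rm new}(x,g)=\frac1{\ell_i}\inf\Big\{x^2-\sum_{j\ne i}\ell_jN^\sharp_{J(j,t)}(x,g_j):\ (x,g_1,\dots,g_m)\in Z,\ g_i=g\Big\}$$

dominates every $(\Psi'_{ik})^\sharp$ with $k\in J$. The infimum is over a nonempty set because $m\ge2$. It is a finite partial minimum of a quadratic form, and hence a quadratic form. It satisfies (3.1c) in round $t$ by definition, and $J$ meets no other round. ∎

### A.3. Lower Bound

**Lemma A.4.** *If a schedule has a configuration with ratio $\varrho$, then $\mathcal E(\mathcal S)\ge\varrho^{-1/2}$.*

*Proof.* Normalize so that $\|x^{T+1}\|=1$.

*Step 1: The space.* Place the vectors of level $t$ in a Euclidean space $H_t$ of sufficiently large finite dimension. Let $H=H_1\oplus\dots\oplus H_{T+1}$, $x^\circ=\sum_tx^t$ and $g_i^\circ=\sum_tg_i^t$. Then

$$\|x^\circ\|^2=\varrho,\qquad cx^\circ+\sum_i\ell_ig_i^\circ=0.\tag{A.2}$$

Pairs of vectors with equal Gram matrices differ by an isometry. So (A.1a) gives, for each job $J$ of client $i$, an orthogonal decomposition

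$$\bigoplus_{t\in J}H_t=\bigoplus_{k\in J}H_{ik}.$$

We may take $x_{ik},g_{ik},e_{ik}\in H_{ik}$, with $x_{ik}$ and $g_{ik}$ equal to the projections of $x^\circ$ and $g_i^\circ$. Different clients may use different decompositions.

*Step 2: The losses.* Fix a client and drop its index. For each real step $k$, and for one extra index $*=k_i+1$, define

$$p_k=\sum_{j\le k}g_j+e_k,\quad o_k=\sum_{j<k}\pi_j,\qquad p_*=g^\circ,\quad o_*=\sum_j\pi_j.$$

At $u^\circ=x^\circ-g^\circ$, we have

$$\langle p_*-p_k,u^\circ\rangle-(o_*-o_k)=\sum_{j>k}Q(x_j,g_j)+Q(x^{T+1},g^{T+1})-\langle e_k,e_k+x_k\rangle-\sum_{j>k}\pi_j\ge0\tag{A.3}$$

by (A.1c).

Let $B>0$ bound all $\|p_k\|$. For a linear isometry $O:H\to\mathbb R^n$ and $\delta\in[0,1]$, set

$$\phi(u)=\max\Big\{2B\|u\|-C,\ \max_k\big(\langle Op_k,u\rangle-o_k-k\delta\big)\Big\},$$

where $k$ runs over the real steps and $*$. Choose $C>0$, independently of $O$, $n$ and $\delta$, so that the first term is inactive at $0$ and at $Ou^\circ$.

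Let $h_i$ be the Moreau envelope of this function, and let $f_i=\frac{c_i}2\|\cdot\|^2+(s_i-c_i)h_i$. These losses satisfy Assumption 2.1. For $\delta=0$, (A.3) and (2.2) give $\nabla h_i(Ox^\circ)=Og_i^\circ$. By (A.2), the solution is then $Ox^\circ$. A positive $\delta$ changes the objective uniformly by at most a constant times $\delta$. Strong convexity gives

$$\|z^*-Ox^\circ\|\le C'\sqrt\delta,\tag{A.4}$$

with $C'$ independent of $O$ and $n$.

*Step 3: What one query reveals.* Fix $\delta>0$, a number $0<\epsilon<\delta/(2B)$, and a radius $R>2B+C/B+\|x^\circ\|+1$. For a real step $k$, let $P_k$ be the projection of $H$ onto the orthogonal complement of $\bigoplus_{j<k}H_{ij}$. Let $\phi^{(k)}$ be $\phi$ with the affine pieces of index greater than $k$ removed. We claim that the envelopes of $\phi$ and $\phi^{(k)}$ have the same value and gradient at $y$ whenever

$$\|y\|\ge R\qquad\text{or}\qquad\|P_kO^\top y\|\le\epsilon.\tag{A.5}$$

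Let $u$ be the proximal point of $\phi$ at $y$. Then $y-u$ is a convex combination of gradients of active pieces, so

$$y-u=\sum_j\mu_jOp_j+\tau u,\qquad \mu_j\ge0,\quad\sum_j\mu_j\le1,\quad\tau\ge0.$$

It suffices to show that $\bar\mu:=\sum_{j>k}\mu_j=0$. In that case $\phi^{(k)}(u)=\phi(u)$ and $y-u\in\partial\phi^{(k)}(u)$, which proves the claim.

If $\|y\|\ge R$, then $\|u\|\ge R-2B>C/B$. The norm term then exceeds $B\|u\|$, and no affine piece is active.

In the second case of (A.5), suppose that $\bar\mu>0$. Write

$$\bar p:=\bar\mu^{-1}\sum_{j>k}\mu_jp_j=\sum_{j\le k}g_j+w,$$

where $w$ is orthogonal to $\bigoplus_{j\le k}H_{ij}$. Then $\bar p-p_k=w-e_k$ has norm at most $2B$. Comparing the active pieces with piece $k$ and using (A.1b) gives

$$\langle w-e_k,O^\top u\rangle\ge\pi_k+\delta.$$

On the other hand, $(1+\tau)P_kO^\top u=P_kO^\top y-\mu_k(g_k+e_k)-\bar\mu(g_k+w)$. Since $\langle e_k,g_k\rangle\le\pi_k$, this implies

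$$(1+\tau)\langle w-e_k,O^\top u\rangle\le2B\epsilon+\mu_k\pi_k+\bar\mu\langle e_k,g_k\rangle-\bar\mu\|w\|^2<\delta+\pi_k.$$

The two inequalities contradict each other, so the claim holds.

*Step 4: Arbitrary methods.* Draw $O$ uniformly, independently of the method's random seed. Consider the modified run in which step $k$ of client $i$ is answered using $\phi^{(k)}$ in place of $\phi$.

Jobs that end before round $t$ involve only $H_1\oplus\dots\oplus H_{t-1}$. By induction, the query $y$ at step $k$ of client $i$ is a function of the seed and of the restriction of $O$ to $\bigoplus_{j<k}H_{ij}$. Conditionally on these, $O$ maps each unit vector in the range of $P_k$ to a uniform unit vector in a subspace of dimension at least $n-\dim H$. By Markov's inequality, (A.5) fails with probability at most

$$\frac{R^2\dim H}{(n-\dim H)\,\epsilon^2}.$$

The output depends on $O$ only through $H_1\oplus\dots\oplus H_T$. So the same bound holds for $\hat z$, with the projection onto $H_{T+1}$ in place of $P_k$.

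With probability tending to one as $n\to\infty$, none of these finitely many failures occurs. Step 3 then shows that the modified run and the true run coincide. On this event, either $\|\hat z\|\ge R$ or the $H_{T+1}$ component of $O^\top\hat z$ has norm at most $\epsilon$. In both cases $\|\hat z-Ox^\circ\|\ge1-\epsilon$.

By averaging and (A.4), each method has an instance with

$$\mathbb E\|\hat z-z^*\|\ge1-\epsilon-C'\sqrt\delta-o(1),\qquad\|z^*\|\le\sqrt\varrho+C'\sqrt\delta,$$

where the $o(1)$ term is uniform over methods. The class of losses is invariant under $f\mapsto\lambda^{-2}f(\lambda\,\cdot)$, so we can rescale to $\|z^*\|\le1$. Letting $n\to\infty$ and then $\epsilon,\delta\to0$ proves the lemma. ∎

*Proof of Theorem 3.2.* Part 1 is Lemma A.1, and it gives $\mathcal E\le\gamma(\mathcal S)^{-1/2}$. Lemmas A.2 and A.4 give $\mathcal E\ge\gamma'(\mathcal S)^{-1/2}$. Applying Lemma A.3 to an optimal point of the relaxed program shows that $\gamma(\mathcal S)=\gamma'(\mathcal S)$ and that this value is attained. ∎

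### A.4. Proofs for Section 4

Put $u=x-g$, so that $Q=u(x-u)$. If a step raises the weight from $S$ to $S'$ and uses $b=S$, then (3.2) becomes

$$\Psi=\frac{S'}4x^2+\frac S2xu-\Big(S-\frac{S^2}{4S'}\Big)u^2.\tag{A.6}$$

*Proof of Theorem 4.1.* The first term of $\Phi$ equals

$$\frac d{\rho(2-\rho)}+\frac{2(W_d-d)}{\rho(4-\rho^2)}.$$

Each $W_j$ is nonincreasing on $(0,1)$ and at least $j$. Hence $\Phi$ decreases strictly from $\infty$ to $m$, and (4.1) has a unique root. With $\rho=e^{-r}$, we have $W_j=j+(j^3-j)r^2/(6m^2)+O(r^4)$. Substituting this into $\Phi-m=m/(\kappa-1)$ gives (4.2).

*Upper bound.* Fix any $q\in(0,1)$ and $\epsilon>0$, and put $\Lambda_t=\epsilon q^{-2t}$. Give the working job that starts in round $\tau$ the final weight $S'=\epsilon q^{-(2\tau+d-1)}/\rho$. Its initial weight is $S=\rho^2S'$, except that a client's first working job has $S=0$. Take $b=S$ and $N_J=\Psi$. For idle jobs, take $N_J=SQ$, where $S$ is the current weight.

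For the moment, ignore the horizon and consider the rounds after a client's first working job. In a working round, set $w=\Lambda_t/\sqrt{SS'}$. In an idle round, set $w=\Lambda_t/S$. Then $w$ runs through the terms of $W_d$ during a working job, and through those of $W_{m-d}$ between working jobs. Both lists are invariant under $w\mapsto1/w$. Maximizing $N_J+\Lambda_tu$ over $u$ at $x=1$ gives

$$\begin{aligned}
\text{working:}&\quad\text{value }\ \Lambda_t\frac{w+1/w+\rho}{\rho(4-\rho^2)}\quad\text{at }\ u=\frac{1+2w/\rho}{4-\rho^2},\\
\text{idle:}&\quad\text{value }\ \Lambda_t\frac{w+1/w+2}4\quad\text{at }\ u=\frac{1+w}2.
\end{aligned}\tag{A.7}$$

In each round, every position in the cycle is occupied by exactly one client. So the values in (A.7) sum to $\Lambda_t\Phi(q)$, and the maximizers sum to $\Phi(q)$.

The space $Z$ is given by $\sum_iu_i=\frac{m\kappa}{\kappa-1}x$. For $t\ge2m$, it follows that

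$$\sum_iN_{J(i,t)}\le-\Lambda_t\Big(\frac{m\kappa}{\kappa-1}-\Phi(q)\Big)x^2\quad\text{on }Z.$$

By (3.3), this remains true when jobs that do not fit before $T$ are replaced by idle ones. If $q$ exceeds the root of (4.1), the bracket is positive, so (3.1c) holds in these rounds. In earlier rounds, each form is at most a constant times $\epsilon x^2$. So (3.1c) holds there for a small $\epsilon$ independent of $T$.

By (3.3), the inequality at $t=T$ gives (3.1d) with $\gamma$ at least a positive constant times $q^{-2T}$. Letting $q$ decrease to the root proves the upper bound on $\limsup_T\mathcal E_T^{1/T}$.

*Lower bound.* Now let $q$ be the root, and extend the cyclic pattern to all $t\ge1$. Take orthogonal vectors $x^t$ of length $q^t$. Let $u_i^t$ be $x^t$ times the maximizer in (A.7), and let $g_i^t=x^t-u_i^t$. Since the maximizers sum to $\Phi(q)$, we have $cx^t+\sum_i\ell_ig_i^t=0$.

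Fix a client. For each job, let its step vectors $x_k$, $g_k$ and $u_k=x_k-g_k$ be the sums of the level vectors over its rounds. Then (A.1a) holds. From now on, let $k$ number only the working jobs, and set $e_k=-\frac12(x_k-\rho^2u_k)$.

Within a working job, $\|x^t\|^2=\zeta_k/w$ for a constant $\zeta_k$, and $\zeta_{k+1}=\rho^2\zeta_k$. With $u$ as in (A.7),

$$\pi_k=\zeta_k\sum_w\frac{(1-\rho^2u)\big((2-\rho^2)u-1\big)}{4w}=\zeta_k\sum_w\frac{(2-\rho^2-\rho w)\big((2-\rho^2)w/\rho-1\big)}{(4-\rho^2)^2\,w}.$$

This is nonnegative because $\rho\le w\le1/\rho$.

Let $E_k=\langle e_k,e_k+x_k\rangle$. Direct substitution gives

$$E_k-\langle e_{k+1}+g_{k+1},u_{k+1}\rangle=\zeta_k\sum_w\frac{\rho^2(4-\rho^2)u^2-2\rho^2u-1}{4w}=\zeta_k\sum_w\frac{w-1/w}{4-\rho^2}=0.$$

Equivalently, $E_k=E_{k+1}+Q(x_{k+1},g_{k+1})-\pi_{k+1}$. Between two working jobs, the sum of $Q(x^t,g_i^t)$ is proportional to $\sum_w(1/w-w)=0$. Since $E_k\to0$, summing the recursion shows that $E_k+\sum_{j>k}\pi_j$ equals the sum of $Q(x^t,g_i^t)$ over all rounds after job $k$.

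Finally, merge the levels $t>T$ into one level, represented in finite dimension by its Gram matrix. Dropping the terms $\pi_j\ge0$ of jobs that do not fit gives (A.1c). The resulting configuration has ratio $q^{-2T}$, and Lemma A.4 gives $\mathcal E_T\ge q^T$. ∎

*Proof of Theorem 4.2.* Take an optimal point of (3.1). Let $S_i^t$ be the weights after round $t$, and write $\ell=\ell_i$. At $x=1$, the space $Z$ is given by $\sum_iv_i=-m\vartheta$. The minimum of $1-\ell\sum_iS_i^tQ(1,g_i)$ on this set is

$$\Gamma_t=1+\frac\ell4\Big(\frac{m^2\vartheta^2}{\sum_i1/S_i^t}-\sum_iS_i^t\Big),$$

where the inner fraction is zero if some weight is zero. By (3.1) and (3.3),

$$\Gamma_t\ge0,\qquad\gamma\le\Gamma_T\le1+\tfrac\ell4m^2\vartheta^2\min_iS_i^T.\tag{A.8}$$

Fix $\epsilon>0$. Below, $C$ denotes constants independent of $T$ and of the schedule. Let $\sigma_1^t\le\dots\le\sigma_m^t$ be the sorted logarithms of the weights. Only one weight changes per round, so

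$$\sigma_j^{t}\le\sigma_j^{t+1}\le\sigma_{j+1}^t\qquad(j<m).\tag{A.9}$$

Let $t_0$ be the first round after which all weights are at least $4m/(\ell\epsilon)$. If there is none, then $\gamma\le C$. For $t\ge t_0$, multiplying $\Gamma_t\ge0$ by $\frac4\ell\sum_i1/S_i^t$ gives

$$\sum_{i,j}\cosh(\sigma_i^t-\sigma_j^t)\le m^2\vartheta^2+\epsilon.\tag{A.10}$$

Thus $\sigma_m^t-\sigma_1^t\le C$, and (A.9) gives $\sigma_1^{t+1}-\sigma_1^t\le C$. Also, $\Gamma_{t_0-1}\ge0$ bounds all weights at time $t_0-1$, so $\sigma_1^{t_0}\le C$. If $T-m<t_0$, it follows again that $\gamma\le C$.

Otherwise, (A.9) and telescoping give, for $l\ge1$ and $j+l\le m$,

$$\sum_{t=t_0}^{T-m}(\sigma_{j+l}^t-\sigma_j^t)\ge\sum_{t=t_0}^{T-m}(\sigma_j^{t+l}-\sigma_j^t)\ge l(\sigma_1^T-C).$$

Put $\lambda=(\sigma_1^T-C)^+/T$. Averaging (A.10) over these rounds and applying Jensen's inequality yields

$$W_m(e^{-\lambda/2})^2=\sum_{i,j}\cosh\big((i-j)\lambda\big)\le m^2\vartheta^2+\epsilon.$$

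Let $q_\epsilon\in(0,1)$ solve $W_m(q_\epsilon)^2=m^2\vartheta^2+\epsilon$. Then $e^{-\lambda/2}\ge q_\epsilon$, and (A.8) gives $\gamma\le Cq_\epsilon^{-2T}$ in all cases. Theorem 3.2 and the limit $\epsilon\to0$ prove the first claim.

For $d=1$, equation (4.1) reads $W_{m-1}-1+\frac2{\rho(2-\rho)}=m\vartheta$. Divide this equation and $W_m=m\vartheta$ by $m$, and put $q=e^{-r/m}$. Both left sides increase in $r$ and converge to $\sinh r/r$ as $m\to\infty$. Hence both roots converge to the stated limit. ∎

*Proof of Theorem 4.3.* Lowering budgets cannot lower the error. By Theorem 3.2, it suffices to show that the value $\gamma(\mathcal S)$ remains feasible with the smaller budgets.

Take the optimal point given by Lemma A.3. Consider a job with $K_J>3$ of a client that has a twin. Its form can be written as

$$N=wQ+\Lambda xg+\nu x^2,\qquad w\ge0,\quad\Lambda\ge0.$$

We have $N\succeq(w+\sigma)Q$ exactly when $\sigma,\nu\ge0$ and $(\sigma-\Lambda)^2\le4\sigma\nu$. These weights $w+\sigma$ form an interval $I$. By (3.3), $I$ contains the job's initial and final weights.

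Call a pair $S\le S'$ *admissible* if one step can raise the weight from $S$ to $S'$ while satisfying (3.1a) and (3.1b) with this $N$. Admissible pairs form a convex set. By (3.3), if $(S,S')$ is admissible, then so are $(S,S)$ and $(S',S')$, and hence so is every ordered pair in $[S,S']$. It therefore suffices to cross $I$ in at most three admissible steps.

If $\Lambda=0$, then $I=[w,w+4\nu]$, and one step with $b=0$ crosses it.

If $\Lambda>0$, rescale so that $\Lambda=1$, and write $\nu=(1-\rho)^2/(4\rho)$ with $\rho\in(0,1]$. Then $I=w+[\rho,1/\rho]$. Put $\eta=(1+\rho)/2$, so that $1+\nu=\eta^2/\rho$. For a step from $w+\sigma$ to $w+\sigma'$, choose $b=\sigma$. By (A.6), the condition $N\succeq\Psi$ becomes

$$\Big(1+\nu-\frac{\sigma'}4\Big)x^2-\Big(1+\frac\sigma2\Big)xu+\Big(\sigma-\frac{\sigma^2}{4\sigma'}\Big)u^2\ge0.$$

The last coefficient is positive, and the discriminant condition is

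$$\frac1\sigma+\sigma'+\frac{\eta^2\sigma}{\rho\sigma'}\le\rho+1+\frac1\rho.$$

Use the values $\rho\le\eta\le1/\eta\le1/\rho$. The first and third steps satisfy the condition with equality. For the middle step, the right side minus the left side is $(1-\eta)^3(1+\eta)(2+\eta)/(\rho\eta)\ge0$.

Thus three steps reach the same final weight with the same $N_J$. Constraints (3.1c) and (3.1d) are unchanged. ∎
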